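# The widest gaps between moral graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** A gap is a pair of moral graphs $G\subsetneq H$ on the same nodes with no moral graph strictly between them. For chordal graphs, such a pair always differs in one edge. We prove that the largest number of edges by which a gap on $n$ nodes can differ is
$$\binom n2-n\log_2 n-\tfrac12\,n\log_2\log_2 n+O(n).$$
The proof also shows that the least number of arcs in an oriented graph of weak diameter 2 is $n\log_2n+O(n)$. Finally, checking whether a moralization $H$ is minimal takes polynomial time when $H$ has maximum degree at most 3. It is coNP-complete for maximum degree 4, even if a DAG for $H$ is supplied.

## 1 Introduction

In a faithful Bayesian network, the Markov blanket of a variable is its neighbourhood in the moral graph. A symmetric family of learned blankets therefore fits a directed acyclic graph (DAG) exactly when the graph it defines is moral. Deciding this is NP-complete [Verma and Pearl, 1993]. The manuscript [WRS], whose first part corresponds to [Li *et al.*, 2019], characterizes moral graphs by an elimination process and studies how the complexity depends on the maximum degree.

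Inconsistent blankets can be repaired by adding fill edges until the graph is moral, and then discarding the unnecessary ones. For chordal graphs the second step is easy, because two nested chordal graphs are always joined by a chain of chordal graphs that changes one edge at a time [Rose *et al.*, 1976]. Lemma 13 of [WRS] proposes an analogue for moral graphs, in which each step removes several edges at a common node. Theorem 8 of that manuscript derives a test for minimality from it. We show that both statements are false, and we determine how large a step must be allowed to be.

This paper has three contributions. First, we construct an almost empty moral graph inside an almost complete one, with no moral graph between them. Second, we prove that the construction is optimal up to $O(n)$ edges. Third, we show that the complexity of checking minimality changes between maximum degrees 3 and 4.

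The second result is close to a problem in extremal graph theory. An oriented graph on $n$ nodes in which every two nodes are joined, in some direction, by a directed path of length at most 2 needs at least $\frac n2\log_2\frac n2$ arcs, and $n\lceil\log_2n\rceil$ arcs suffice [Katona and Szemerédi, 1967]. The lower bound was raised to $(1-o(1))n\log_2n$ by [Füredi *et al.*, 1998], [Kostochka *et al.*, 1999] and [Bollobás and Scott, 2007]; see [Das *et al.*, 2023] for a recent account. We need a linear error term, which to our knowledge was not available, and we obtain it in Lemma 5.

## 2 Preliminary

Graphs are finite and simple, and logarithms have base 2. We write $N_G(v)$ and $N_G[v]$ for the open and closed neighbourhoods of $v$, and $\Delta(G)$ for the maximum degree. The notation $G\subseteq H$ is used only for graphs with the same nodes.

**Definition 1** The **family** $C(z)$ of a node $z$ in a DAG consists of $z$ and its parents. The node $z$ **covers** a pair $uv$ if $u,v\in C(z)$. The **moral graph** of the DAG has the covered pairs as its edges. A graph is **moral** if it arises in this way.

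This view of a moral graph as a union of cliques is also used in [Roberts and Sheng, 1998], under the name phylogeny graph.

*Remark 1* We always order the nodes of a DAG so that each node precedes its parents. Every family is a clique of the moral graph. A node that covers $uv$ lies in $N[u]\cap N[v]$ and comes no later than either $u$ or $v$.

**Definition 2** A **moralization** of $G$ is a moral graph $H\supseteq G$. Its **fill edges** are those in $E(H)\setminus E(G)$. It is **minimal** if no moral graph $H'$ satisfies $G\subseteq H'\subsetneq H$.

**Definition 3** A **gap** is a pair $(G,H)$ of moral graphs with $G\subsetneq H$ such that no moral graph lies strictly between them. Its **width** is $|E(H)\setminus E(G)|$. The largest width of a gap on $n$ nodes is denoted by $\gamma(n)$.

Section 4 and the appendix use two results of [Li *et al.*, 2019]. First, a graph is moral if and only if it can be emptied by repeatedly deleting a simplicial node (one whose neighbours form a clique) together with some of the edges between its neighbours. In particular, chordal graphs are moral. Second, morality can be checked in polynomial time for maximum degree at most 3.

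## 3 Gaps between moral graphs

### 3.1 A wide gap

We build a graph in which a few special edges can be covered in two ways. One way needs no fill edges. The other sets off a cascade in which almost every node must cover an edge on behalf of another node, and this forces every fill edge to appear. The cascade follows a structure that we call a tower.

**Definition 4** A **tower** consists of disjoint non-empty sets $U_0,\dots,U_4$, $W_0,\dots,W_4$ and $T_1,\dots,T_4$, where $U_4=\{r\}$, $W_4=\{w^*\}$ and $T_4=\{t^*\}$. Each $v\in U_i$ has a non-empty **label** $L_v\subseteq W_i$. If $i\le3$, it is also assigned nodes $\pi(v)\in U_{i+1}$ and $\tau(v)\in T_{i+1}$. For any node $y$, let $M_y$ be the union of the labels $L_v$ with $y\in\{\pi(v),\tau(v)\}$. We require:

- (T1) $L_u\not\subseteq L_v$ for distinct $u,v\in U_i$;
- (T2) $M_{\pi(v)}\cap M_{\tau(v)}=L_v$ for all $v\in U_0\cup\dots\cup U_3$.

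Put $U=\bigcup_iU_i$, $T_0=W_{-1}=\emptyset$ and $T(v)=\{\tau(u)\mid\pi(u)=v\}$. We extend a tower by a bounded number of nodes.

The **classes** are $U_0,\dots,U_3$, $W_0,\dots,W_3$ and $T_1,T_2,T_3$. A **link** is an unordered pair of classes $\{U_i,Z\}$ with $Z\notin\{U_i,W_i,W_{i-1},T_i\}$. For each link $x$, add a node called a **hub** and also denoted by $x$, two nodes $a_x,b_x$, and a **flag** $g_{x,i}$ for each class $U_i$ in the link. We use the following notation.

- $K_x$ is the union of the two classes of $x$ and its flags.
- $P_x$ is the class of $x$ of the form $W_j$ or $T_j$, and is empty if there is none.
- $X$ is the set of hubs, and $A=\{a_x\mid x\in X\}$.
- $\Phi_i$ is the set of flags $g_{x,i}$. Thus $|\Phi_i|\ge2$ for $i\le3$, and $\Phi_4=\emptyset$.
- $Y_i=W_i\cup T_i\cup\Phi_i$ and $Y=A\cup\bigcup_iY_i$.

The **blocks** are the sets $Y_i$, $K_x\cap Y$, $P_x\cup\{a_x\}$ and $A\cup\{w^*\}$. Add a node $o_Q$ for each block $Q$, and let $O$ be the set of these nodes. Finally, add three nodes $c,d,e$.

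The following table defines two DAGs on these nodes.

| Node | Parents in $D_0$ | Parents in $D_1$ |
|---|---|---|
| $b_x$ | $\{x,a_x\}$ | same |
| $x\in X$ | $P_x\cup\{a_x,c\}$ | $K_x\cup\{c\}$ |
| $v\in U_i$, $i\le3$ | $L_v\cup T(v)\cup\Phi_i\cup\{c\}$ | $L_v\cup\{\pi(v),\tau(v),c\}$ |
| $r$ | $\{w^*,t^*,c\}$ | $A\cup\{w^*,c\}$ |
| $c$ | $O\cup\{d\}$ | same |
| $o_Q$ | $Q\cup\{e\}$ | same |
| $y\in Y$ | $M_y\cup\{d\}$ | same |
| $d,e$ | none | same |

To see that both are acyclic, list the nodes row by row, with the $U_i$ in increasing order and all the $T_i$ before all the $W_j$. Let $G$ and $H$ be the moral graphs of $D_0$ and $D_1$. Writing $N=N_H$, we read these facts from the table.

- (N1) $N[b_x]=\{b_x,x,a_x\}$ and $N[x]=K_x\cup\{x,a_x,b_x,c\}$.
- (N2) $N(d)=Y\cup O\cup\{c\}$, $N(e)=Y\cup O$ and $N[o_Q]=O\cup Q\cup\{c,d,e\}$.
- (N3) Apart from nodes of $O\cup\{c,d,e\}$, the set $N[a_x]$ consists of $A\cup P_x\cup\{x,b_x,r,w^*\}$, the set $N[g_{x,i}]$ of $K_x\cup Y_i\cup\{x\}$, and the set $N[w^*]$ of $A\cup\{r,w^*,t^*\}$.
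- (N4) If $v\in U_i$, then $N(v)\cap Y_i=L_v\cup T(v)\cup\Phi_i$ and $N(v)\cap W_{i-1}=M_v$.
- (N5) For $i\ne j$, no edge joins $W_i$ to $W_j$ or $T_i$ to $T_j$. The neighbours of $t\in T_i$ in $\bigcup_jW_j$ form the set $W_i\cup M_t$.

**Lemma 1** *We have $G\subsetneq H$. Every fill edge has an end in $U\cup X$, and none has $c$ as an end. For each $v\in U$, the set $N_G[v]$ is a maximal clique of $H$.*

*Proof* Only the families of $U\cup X$ differ between the DAGs, and every block is a clique in both graphs. In both graphs $c$ is adjacent to all of $U\cup X\cup Y$.

The $D_0$-family of a hub $x$ consists of $x$, $c$ and a block, so it is a clique of $H$ by (N1). The $D_0$-family of $v\in U_i$ consists of $v$, $c$ and part of $Y_i$, so it is a clique of $H$ by (N4). Hence $G\subseteq H$. The inclusion is strict, since $U$ is independent in $G$ but not in $H$.

The part of a $D_1$-family that lies in $Y$ is contained in a block or in a set $M_y\cup\{y\}$ with $y\in Y$. It is thus a clique of $G$, and the second statement follows.

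A node $v\in U_i$ has no children in $D_0$, so $N_G[v]$ is its family there. Suppose $z\notin N_G[v]$ is adjacent in $H$ to all of $N_G[v]$. By (N2), $z\notin O\cup\{d,e\}$. If $i\le3$, then $z$ is adjacent to two flags of $\Phi_i$, so $z\in U_i\cup Y_i$ by (N3). This is excluded by (N4) and (T1). If $v=r$, then $z$ is adjacent to $w^*$, so $z\in A$. But no node of $A$ is adjacent to $t^*$. □

Now fix any DAG $D$ whose moral graph lies between $G$ and $H$. From here on, families and covering refer to $D$. Every family is a clique of $H$, and every edge of $G$ is covered. Call a node **early** if it precedes $c$.

**Lemma 2** *The DAG $D$ has the following properties.*

(a) *Every early node is in $U$, is a hub, or is some $b_x$. Each edge from $c$ to $U\cup X\cup A$ is covered by an early node.*

(b) *If $v\in U$ is early, then $L_v\subseteq C(v)$.*

(c) *Let $v\in U_i$ be early. If $g_{x,i}\notin C(v)$, then $x$ covers $vg_{x,i}$. If $\pi(u)=v$ and $\tau(u)\notin C(v)$, then $u$ covers $v\tau(u)$.*

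*Proof* (a) Let $z$ be the first node of $\Lambda=Y\cup O\cup\{d,e\}$, and suppose that it is early. All neighbours of $d$ and $e$ lie in $\Lambda\cup\{c\}$. So an edge at $z$ with an end in $\{d,e\}$ can be covered only by $z$. If $z\in Y\cup O$, this gives $d,e\in C(z)$. Otherwise it gives $Y\subseteq C(z)$. Neither $\{d,e\}$ nor $Y$ is a clique, so no node of $\Lambda$ is early.

By (N2), the edge $co_{Y_0}$ must now be covered by $c$. Hence $C(c)\subseteq N[o_{Y_0}]$, and this set misses $U\cup X\cup A$.

(b) We use induction along the ordering. Let $v\in U_i$ and $w\in L_v$, and suppose $z\ne v$ covers $vw$. Then $z$ precedes $v$. By (N1), $z$ is neither a hub nor a node $b_x$, so $z\in U_j$ for some $j$. By induction, $L_z\cup\{v,w\}\subseteq C(z)$. Now (N5) gives $j=i$ and (N4) gives $L_z\subseteq L_v$, contrary to (T1).

(c) Let $y$ be the node $g_{x,i}$ or $\tau(u)$ in question, and let $z$ cover $vy$. Then $z$ precedes $v$, and $z\in U\cup X$. If $z$ is a hub, then $v,y\in K_z$. Since $\{U_i,T_i\}$ is not a link, this forces $y=g_{x,i}$ and $z=x$.

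Suppose $z\in U_j$. Then $L_z\cup\{v,y\}\subseteq C(z)$ by (b), and $j\ne i$ by (N4) and (T1). If $y=g_{x,i}$, then (N3) shows that $K_x$ meets $U_i$, $U_j$ and $W_j$, which is impossible. If $y=\tau(u)$, then $j=i-1$ by (N5). Therefore $L_z\subseteq M_v\cap M_y=L_u$ by (T2), and $z=u$ by (T1). □

**Lemma 3** *The pair $(G,H)$ is a gap.*

*Proof* We show that the moral graph of $D$ is $G$ or $H$.

Case 1: every hub $x$ covers $ca_x$. Then $x$ is early, and $C(x)\subseteq P_x\cup\{x,a_x,c\}$ by (N1) and (N3). So the families of the hubs and of the nodes $b_x$ are cliques of $G$ that miss $U$.

We claim that $C(v)=N_G[v]$ for every early $v\in U$. By induction along the ordering, no earlier family contains $v$. Thus $v$ covers all its edges in $G$, and the claim follows from the maximality in Lemma 1.

For each $v\in U$, the edge $cv$ is covered by an early node, which can only be $v$. So all of $U\cup X$ is early. By Lemma 1, only an early node could cover a fill edge. All early families are cliques of $G$, so the moral graph of $D$ is $G$.

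Case 2: some hub $x$ does not cover $ca_x$. By Lemma 2(a) and (N3), $r$ is early and covers this edge. Call $v\in U_i$ *free* if it is early and $C(v)$ misses $T(v)\cup\Phi_i$. Since $a_x$ is not adjacent to $t^*$, the node $r$ is free.

Suppose $v\in U_i$ and $\pi(v)$ is free. By Lemma 2(c), $v$ covers $\pi(v)\tau(v)$, so it is early. No node of $T_i$ is adjacent to $\tau(v)$. By (N3), no flag in $\Phi_i$ is adjacent to both $\pi(v)$ and $\tau(v)$. Hence $v$ is free. By downward induction on $i$, all of $U$ is free.

Lemma 2(c) now shows that every hub $x$ is early and that $C(x)\supseteq K_x\setminus P_x$. For $p\in P_x$, the edge $xp$ is covered by an early node of $N[x]$. This node is not $b_x$, which is not adjacent to $p$. It is not a node $z\in U$ either, because $L_z\subseteq C(z)$ and $K_x$ cannot contain both $z$ and $L_z$. So $C(x)\supseteq K_x$.

In particular $C(x)$ contains a flag, so $a_x\notin C(x)$. Thus $r$ covers $ca_x$ for every $x$. Together with Lemma 2(b), we have shown that the family of each node of $U\cup X$ contains its $D_1$-family, except possibly for $c$. By Lemma 1, every fill edge is covered. □

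**Lemma 4** *For all large $n$, there is a gap on $n$ nodes in which at most $n\log n+\frac12n\log\log n+O(n)$ pairs of nodes are not fill edges.*

*Proof* Let $m=\lceil\sqrt n\rceil$, and let $h$ be the least integer with $\binom{2h}h\ge2n$. By Stirling's formula,
$$2h=\log n+\tfrac12\log\log n+O(1).$$
We define a tower one level at a time, using disjoint copies of the sets named.

*Level 0.* As in [Graham and Sloane, 1980], sort the $(h+1)$-subsets of $\mathbb Z_{2h}$ by their sums. Two different subsets with the same sum have no common $h$-subset. Some sum occurs at least $\binom{2h}{h+1}/(2h)\ge n/(h+1)$ times. Let $U_1$ consist of $\lceil n/(h+1)\rceil$ subsets with this sum. Let $W_0$ and $T_1$ be copies of $\mathbb Z_{2h}$. The set $U_0$ will consist of some of the pairs $(S,j)$ with $j\in S\in U_1$, where
$$L_{(S,j)}=S\setminus\{j\},\qquad\pi(S,j)=S,\qquad\tau(S,j)=j.$$
The labels are distinct $h$-sets, so (T1) holds. Also $M_S\subseteq S$ and $j\notin M_j$, so (T2) holds.

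*Level 1.* Let $U_2$ and $T_2$ be copies of $\{1,\dots,m\}$, and choose any injection $(\pi,\tau):U_1\to U_2\times T_2$. Let $W_1$ consist of two copies of $\mathbb Z_{2h}$, and fix distinct $h$-subsets $S_1,\dots,S_m$ of $\mathbb Z_{2h}$. The label of $v\in U_1$ is $S_{\pi(v)}$ in the first copy together with $S_{\tau(v)}$ in the second. These labels are distinct and equally large. The set $M_{\pi(v)}$ agrees with $L_v$ on the first copy, and $M_{\tau(v)}$ agrees with it on the second. So (T1) and (T2) hold.

*Remaining levels.* Let $W_2$ and $T_3$ be copies of $\{1,\dots,m\}$, and put $L_p=\{p\}$ and $\tau(p)=p$ for $p\in U_2$. Let $U_3$ and $W_3$ be singletons. This determines the remaining maps and labels, and (T1) and (T2) are immediate.

There are $O(n/\log n)$ nodes outside $U_0$, and at least $n$ candidates for $U_0$. So we can choose $U_0$ to make the total exactly $n$.

All pairs inside $U_0\cup\dots\cup U_3$, and all pairs between the two classes of a link, are fill edges. Every other pair is of one of three kinds.

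1. It has an end among the $O(1)$ nodes outside the classes.
2. It lies inside $Y$, which has $O(\sqrt n)$ nodes.
3. It joins $U_i$ to $W_i\cup W_{i-1}\cup T_i$ for some $i\le3$.

The first two kinds contribute $O(n)$ pairs. The third contributes at most $2hn$ pairs for $i=0$, and $O(n)$ pairs for each other $i$. □

### 3.2 A matching upper bound

The next lemma combines the two-colouring argument of [Hansel, 1964] and [Katona and Szemerédi, 1967] with the permutation proof [Katona, 1974] of the set-pair inequality of [Bollobás, 1965]. Treating nodes of high degree separately goes back to the work on oriented graphs cited in the introduction. The new step is to choose the cut-off adaptively, so that the edges left out of the count pay for the pairs that are no longer separated.

**Lemma 5** *Let $J$ be a graph on $n\ge2$ nodes, and let $S\subseteq V(J)$. For each node $v$, let $A_v$ and $B_v$ be disjoint subsets of $N_J(v)$. Suppose that, for all distinct non-adjacent $u$ and $v$, at least one of $A_u\cap B_v$ and $A_v\cap B_u$ is non-empty, and both are non-empty if $u,v\in S$. Let $R$ be the set of edges $uv$ with $u\notin A_v\cup B_v$ and $v\notin A_u\cup B_u$. Then*
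$$|E(J)|\ge n\log n+\tfrac12|S|\log\log n+\tfrac12|R|-134n.$$

*Proof* Number the nodes $1,\dots,n$ so that $i$ has maximum degree in $J_i=J[\{i,\dots,n\}]$, and call this degree $\delta_i$. The sequence $\delta_i$ is non-increasing.

If some index $t$ has $\delta_t>(n/t)^2$, take the least one and put $s=\lceil t/2\rceil$. Here $t\ge2$, so $s<t$. If there is no such index, put $s=n$. With $\rho=n/s$, we have
$$\delta_i\le(n/i)^2\quad(i\le s),\qquad|E(J_s)|\ge n(\rho-1)/4.\tag{1}$$
The second inequality is trivial when $s=n$. Otherwise $|E(J_s)|\ge(t-s+1)\delta_t\ge s(n/2s)^2$.

Let $\mu_i=\min\{i,s\}$. Let $A_i'$ and $B_i'$ be the parts of $A_i$ and $B_i$ in $\{1,\dots,\mu_i-1\}$, and put $\ell_i=|A_i'|+|B_i'|$. The sum $\sum_i\ell_i$ counts each edge at most once, and it counts no edge of $R$ or $J_s$. Therefore
$$|E(J)|\ge\sum_i\ell_i+\tfrac12|R|+\tfrac12|E(J_s)|.\tag{2}$$

Say that $j>i$ is *close* to $i$ if their distance in $J_{\mu_i}$ is at most 2. Put $x_i=2(n/\mu_i)^4$. By (1), at most $\delta_{\mu_i}^2\le x_i-1$ nodes are close to $i$. If $j>i$ is not close to $i$, the two are non-adjacent and all their common neighbours are smaller than $\mu_i$. The hypothesis for this pair then holds with the primed sets.

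Choose a uniformly random red–blue colouring and a uniformly random permutation of the nodes. A node $i\notin S$ *succeeds* if $A_i'$ is all red and $B_i'$ is all blue. A node $i\in S$ succeeds if all of $A_i'$ comes before all of $B_i'$ in the permutation. The probability $p_i$ of success satisfies
$$p_i=2^{-\ell_i}\quad(i\notin S),\qquad p_i=\binom{\ell_i}{|A_i'|}^{-1}\ge2^{-\ell_i}\sqrt{\ell_i+1}\quad(i\in S).$$

Suppose $i<j$ both succeed, and both lie in $S$ or both lie outside $S$. By the hypothesis, $j$ must be close to $i$. So within either group, the $k$th largest successful node $i$ has $x_i\ge k$. Since $\sum_kk^{-2}<2$, taking expectations gives
$$\sum_ip_ix_i^{-2}\le4.\tag{3}$$

Put $\eta_i=np_ix_i^{-2}+2\log x_i$, which is positive. From $\log z\le z$ we get $\log(1/p_i)\ge\log n-\eta_i$, and hence $\ell_i\ge\log n-\eta_i$. This implies $\log n\le(\ell_i+1)(\eta_i+1)$, so
$$\tfrac12\log(\ell_i+1)\ge\tfrac12\log\log n-\eta_i.$$
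For $i\in S$ we have $\ell_i\ge\log(1/p_i)+\frac12\log(\ell_i+1)$. Summing over all nodes,
$$\sum_i\ell_i\ge n\log n+\tfrac12|S|\log\log n-2\sum_i\eta_i.\tag{4}$$

Finally, $\sum_i\log(n/\mu_i)=n\log\rho+\log(s^s/s!)\le n\log\rho+\frac32n$. With (3), this gives $\sum_i\eta_i\le18n+8n\log\rho$. The lemma follows from (1), (2) and (4), because
$$(\rho-1)/8-16\log\rho-36\ge-134$$
for all $\rho\ge1$. The left side is smallest at $\rho=128/\ln2$. □

**Corollary 1** *Suppose every two nodes of an oriented graph on $n\ge2$ nodes are joined, in at least one direction, by a directed path of length at most 2. Then it has at least $n\log n-134n$ arcs. If such paths exist in both directions, it has at least $n\log n+\frac12n\log\log n-134n$ arcs.*

*Proof* Apply Lemma 5 with $A_v$ and $B_v$ the out-neighbours and in-neighbours of $v$. Take $S=\emptyset$ in the first case, and let $S$ contain every node in the second. □

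By the upper bound of [Katona and Szemerédi, 1967], the first estimate is sharp up to $O(n)$.

**Lemma 6** *In every gap on $n$ nodes, at least $n\log n+\frac12n\log\log n-O(n)$ pairs of nodes are not fill edges.*

*Proof* Let $(G,H)$ be a gap, and let $J$ consist of the edges of $G$ and the non-edges of $H$. We may assume that $n$ is large and that $|E(J)|\le2n\log n$. The width then exceeds $n$.

Choose a DAG with moral graph $G$ and as few arcs as possible. Let $A_v$ be the set of parents of $v$, let $B_v=V(H)\setminus N_H[v]$, and let $S$ be the set of nodes without children.

Let $uv$ be a fill edge. At least one of the arcs $v\to u$ and $u\to v$ can be added without creating a cycle, and either can be added if $u,v\in S$. Adding $v\to u$ enlarges the moral graph by joining $v$ to $u$ and its parents. The result is neither $G$ nor $H$, so it is not contained in $H$. Thus $A_u\cap B_v\ne\emptyset$. Lemma 5 therefore applies, and $R$ is the set of edges of $G$ that are not arcs.

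Let $E^*$ be the set of edges joining two parents of a common child. We claim that $|E^*|\le3|R|$. Consider an arc $w\to u$ with $wu\in E^*$. Deleting it must change the moral graph, so some edge $ww'$ is covered by $u$ alone. The edge $wu$ is also covered by a common child, so $w'\ne u$. The edge $ww'$ is not an arc, since otherwise $w$ or $w'$ would cover it. Hence $ww'\in R$. This edge determines $u$ and leaves two choices for $w$, which proves the claim.

Put $q=\lceil6\log\log n\rceil$. Let $S'$ be the set of nodes that have a child with more than $q$ parents. Each of them meets at least $q$ edges of $E^*$. So $q|S'|\le6|R|$, and Lemma 5 gives
$$|E(J)|\ge n\log n+\tfrac12(|S|+|S'|)\log\log n-134n.\tag{5}$$

Let $V_0$ be the set of nodes with at most $q$ parents. Every node outside $S\cup S'$ has a child in $V_0$, so there are at most $q|V_0|$ such nodes. By (5), it suffices to show that $|V_0|=O(n/\log^2n)$.

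Put $k=\lceil\log^3n\rceil$. At most $4n/\log^2n$ nodes have degree above $k$ in $J$. Let $V_1$ be the rest of $V_0$. It contains an independent set $I$ of $J$ with $|I|\ge|V_1|/(k+1)$. Select each node independently with probability $1/(k+1)$. For $v\in I$, the event that all of $A_v$ and none of $B_v$ is selected has probability at least $(k+1)^{-q}/3$. These events are pairwise disjoint. Hence $|V_1|\le3(k+1)^{q+1}=n^{o(1)}$. □

**Theorem 1** *The largest width of a gap on $n$ nodes is*
$$\gamma(n)=\binom n2-n\log n-\tfrac12\,n\log\log n+O(n).$$

*Proof* Combine Lemmas 4 and 6. □

**Corollary 2** *For all large $n$, some non-moral graph on $n$ nodes has a moralization with $\binom n2-O(n\log n)$ fill edges that contains exactly one other moralization. That moralization has a single fill edge.*

*Proof* Take a widest gap $(G,H)$ on $n-4$ nodes. Add a disjoint 4-cycle to $G$, and the same cycle with one chord to $H$. A disjoint union is moral exactly when its parts are, and a 4-cycle is not moral. □

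The sets removed in Lemma 13 and Theorem 8 of [WRS] have at most $n-1$ edges. Theorem 1 therefore contradicts that lemma. The larger moralization in Corollary 2 passes the test of that theorem without being minimal.

## 4 Complexity

We now restrict the maximum degree of the moralization, which is the size of the largest repaired Markov blanket. At degree 3, small steps suffice.

**Theorem 2** *Every gap $(G,H)$ with $\Delta(H)\le3$ has width at most 6. Given a graph and a moralization $H$ of it with $\Delta(H)\le3$, a minimal moralization contained in $H$ can be found in polynomial time.*

*Proof* Partition $E(H)$ into *pieces* by the transitive closure of lying in a common triangle. Since $\Delta(H)\le3$, each piece is an edge, a triangle, a diamond ($K_4$ minus an edge) or a $K_4$. Every clique with at least two nodes lies in one piece.

Fix a DAG for $H$, and let $v_Q$ be the first node of a piece $Q$. By Remark 1, $v_Q$ covers all its edges in $Q$. So the nodes $v_Q$ are distinct, and in a diamond $v_Q$ is one of the two non-adjacent nodes. Order the pieces by their first nodes. Let $Q^*$ be the last piece with a fill edge, and obtain $H'$ from $H$ by deleting the fill edges in $Q^*$. It suffices to prove that $H'$ is moral, for then $H'=G$.

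Take a DAG for $G$. Delete the incoming arcs of each node whose family lies in a piece before $Q^*$. The moral graph now consists of the edges of $H'$ in $Q^*$ and the later pieces.

Restore the earlier pieces in reverse order. When $Q$ is reached, $v_Q$ is isolated, because it precedes all nodes of the later pieces. If $Q$ is a diamond, its two middle nodes are isolated too, and we first let one of them cover the triangle that avoids $v_Q$. In every case we then give $v_Q$ its neighbours in $Q$ as parents. Each step gives parents to an isolated node, so no cycle arises. The final moral graph is $H'$.

For the algorithm, try removing each non-empty set of at most six fill edges and check morality. Repeat for as long as some removal succeeds. A non-minimal moralization is the upper end of a gap between moralizations, so the result is minimal. □

**Theorem 3** *Given a graph $G$ and a DAG whose moral graph $H$ contains $G$ and has $\Delta(H)\le4$, it is coNP-complete to decide whether $H$ is a minimal moralization of $G$. Moreover, for infinitely many $n$ there are gaps on $n$ nodes with maximum degree 4 and width $\Omega(n)$. Both statements hold with only six nodes of degree 4.*

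The reduction is given in the appendix.

## 5 Conclusion

We have determined the widest gap between moral graphs up to a linear number of edges. A procedure that prunes a moralization while keeping it moral may have to discard almost all $\binom n2$ possible edges in one step. Steps of bounded size suffice for maximum degree 3. For maximum degree 4 they do not, and minimality has no efficiently checkable certificate unless NP = coNP. The linear term in Theorem 1 remains open.

## 6 Appendix

### 6.1 Reduction of CNF satisfiability to non-minimality

We build a graph that simulates deductions between *signals*. A signal with $k\ge3$ attachments is a chain of $k-2$ disjoint triangles. Consecutive triangles are joined by one edge, and these joining edges are disjoint. The remaining $k$ nodes are its *ports*. Each port is joined by an *attachment edge* to its own node in a gadget. There are three kinds of gadget; the last two adapt the envelope of [Verma and Pearl, 1993].

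- A **rule** $\sigma_1,\dots,\sigma_k\to\sigma$ is a tree of maximum degree at most 3 with $2k+1$ leaves. Two leaves are attached to each premise $\sigma_i$, and one to $\sigma$.
- A **switch** $(\alpha,\beta)$ has nodes $a,b,b'$, an edge $bb'$, and optional edges $ab$ and $ab'$. The node $a$ is attached to $\alpha$, and $b,b'$ to $\beta$. The switch is *open* if neither optional edge is present, and *closed* if both are.
- A **selector** $(\alpha,\beta)$ is a path $p,b,b',a$ together with a node $z$ adjacent to all four. It is attached in the same way as a switch. Its state, open or closed, may be chosen freely and does not change the graph.

A *derivation* may use the rules and the following steps. An open switch or selector gives $\alpha$ outright. A closed one gives $\beta$ from $\alpha$. A switch that is not open also gives $\alpha$ from $\beta$, and we call this a *backward* step.

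**Lemma 7** *If such a graph is moral, then every signal is derivable for some states of the selectors. Conversely, if every signal is derivable without backward steps for some states of the selectors, then the graph is moral.*

*Proof* Fix a DAG for the graph. Declare a selector closed if $z$ covers $bb'$, and open otherwise. An edge in no triangle, such as an attachment edge, is covered by exactly one of its ends, and that end has the edge as its whole family.

In a closed selector, $z$ precedes $b$ and $b'$, and $a\notin C(z)$. So $a$ covers $za$, and the port attached to $a$ covers its attachment edge. This port therefore precedes $a,z,b$ and $b'$.

Order the signals by their first nodes. Let $v$ be the first node of a signal $\sigma$. It covers its own triangle, so its third edge is covered by the other end $u$. The node $u$ precedes $v$ and thus belongs to a gadget. We show that this gadget derives $\sigma$ from earlier signals.

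Case 1: the gadget is a rule or a switch that is not closed. The component of $u$ in the gadget is a tree whose edges lie in no triangle. Working outwards from $u$, each of its edges, and each attachment edge other than $uv$, is covered by the end farther from $u$. All the other attached ports therefore precede $v$. So $\sigma$ is attached to this component only once, and any other attached signal is earlier. This is a permitted step.

Case 2: the gadget is a closed switch. Its first node covers its triangle, so the port attached to that node precedes $u$. This port belongs to the other signal of the switch, which is thus earlier than $\sigma$.

Case 3: the gadget is a selector. If $u=a$, the selector is open by the observation above. Otherwise $\sigma=\beta$. The earlier of $b$ and $b'$ precedes all nodes of $\beta$, so it covers its attachment edge. Then only $z$ can cover $bb'$. The selector is closed, and the observation shows that $\alpha$ is earlier than $\beta$.

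For the converse, we delete simplicial nodes in the order of a derivation that derives each signal once. When a port has lost its attachment edge, delete it together with the opposite edge of its triangle. The other two nodes of the triangle now have degree at most 1. Continuing in this way removes the whole signal with all its attachment edges. It therefore suffices to detach one port of each newly derived signal.

- For a rule whose premises have been removed, delete the tree from its leaves.
- For an open switch, delete $a$.
- For a closed switch with $\alpha$ removed, delete $a$ with $bb'$, then $b$.
- For an open selector, delete $p$ with $zb$, then $z$ with $b'a$, then $a$.
- For a closed selector with $\alpha$ removed, delete $p$ and $a$, then $z$ with $bb'$, then $b$.

After all signals are removed, the remainder is a disjoint union of induced subgraphs of gadgets. It is chordal, so it can be emptied too. □

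*Proof of Theorem 3* A DAG for a smaller moralization certifies non-minimality, so the problem is in coNP.

Let $\varphi$ be a CNF formula with at least one clause and no empty clause. Take signals $m_0,m_1,\beta_*$ and $f$, a signal $\kappa$ for each clause, and signals $\alpha_\ell,\beta_\ell$ for both literals $\ell$ of each variable. Add selectors $(m_0,\beta_*)$ and $(m_1,\beta_*)$, a switch $(\alpha_\ell,\beta_\ell)$ for each literal, and these rules:

1. $\alpha_\ell\to\kappa$ whenever $\ell$ occurs in $\kappa$;
2. $m_0$ and all clause signals together give $f$;
3. $m_1\to\alpha_\ell$ for each $\ell$;
4. $m_1$ and all the $\beta_\ell$ together give $f$;
5. $f\to m_0$, $f\to m_1$, and $f\to\alpha_\ell$ for each $\ell$;
6. $f,\beta_\ell\to\beta_{\bar\ell}$ for each $\ell$.

Every signal has at least three attachments. Let $G$ have all switches open, and let $H$ have all switches closed. The size of $H$ is linear in that of $\varphi$. The nodes $z,b,b'$ of the two selectors have degree 4, and all other nodes have degree at most 3.

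The graph $H$ is moral. Open the selector of $m_1$ and close the other. We derive $m_1$, all $\alpha_\ell$, all $\beta_\ell$, and then $f$, $m_0$, $\beta_*$ and the clauses. The deletions in Lemma 7 yield a DAG for $H$ in polynomial time: the parents of a node are its neighbours when it is deleted.

If $\varphi$ has a satisfying assignment, open the switches of the true literals and close the rest. Open the selector of $m_0$ and close the other. Rules 1 and 2 give $f$, and rule 5 gives $m_1$ and all $\alpha_\ell$. The closed gadgets and rule 6 give the remaining signals. So $H$ is not minimal.

Conversely, let $H'$ be moral with $G\subseteq H'\subsetneq H$. By Lemma 7, every signal is derivable for some states of the selectors. Some switch is not closed, and its signal $\beta_\ell$ cannot be derived before $f$. So $f$ is first derived by rule 2, and the selector of $m_0$ is open. The other selector must be closed for $\beta_*$ to be derivable. Hence $m_1$ is not derived before $f$.

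Until $f$ is derived, the two signals of a switch that is not open can therefore be derived only from each other. Thus neither is derived before $f$, and every clause has a literal whose switch is open. Moreover, the first of $\beta_\ell$ and $\beta_{\bar\ell}$ to be derived comes from a closed switch. So no two complementary literals are both open, and the open literals extend to a satisfying assignment. Therefore $H$ is minimal exactly when $\varphi$ is unsatisfiable.

Finally, let $\varphi$ consist of $k$ positive unit clauses on distinct variables. The argument shows that the only moral graph $H'$ with $G\subseteq H'\subsetneq H$ has all positive switches open and all negative switches closed. So $(H',H)$ is a gap of width $2k$ on $O(k)$ nodes. □

## References

[Bollobás, 1965] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:447–452, 1965.

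[Bollobás and Scott, 2007] B. Bollobás and A. Scott. Separating systems and oriented graphs of diameter two. *Journal of Combinatorial Theory, Series B*, 97(2):193–203, 2007.

[Das *et al.*, 2023] S. Das, K. K. Dey, Pavan P D, and S. Sen. Counting the minimum number of arcs in an oriented graph having weak diameter 2. arXiv:2304.00742, 2023.

[Füredi *et al.*, 1998] Z. Füredi, P. Horak, C. M. Pareek, and X. Zhu. Minimal oriented graphs of diameter 2. *Graphs and Combinatorics*, 14:345–350, 1998.

[Graham and Sloane, 1980] R. L. Graham and N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Transactions on Information Theory*, 26(1):37–43, 1980.

[Hansel, 1964] G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *Comptes Rendus de l'Académie des Sciences, Paris*, 258:6037–6040, 1964.

[Katona, 1974] G. O. H. Katona. Solution of a problem of A. Ehrenfeucht and J. Mycielski. *Journal of Combinatorial Theory, Series A*, 17:265–266, 1974.

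[Katona and Szemerédi, 1967] G. Katona and E. Szemerédi. On a problem of graph theory. *Studia Scientiarum Mathematicarum Hungarica*, 2:23–28, 1967.

[Kostochka *et al.*, 1999] A. V. Kostochka, T. Łuczak, G. Simonyi, and É. Sopena. On the minimum number of edges giving maximum oriented chromatic number. In *Contemporary Trends in Discrete Mathematics*, DIMACS Series 49, pages 179–182, 1999.

[Li *et al.*, 2019] Y. Li, K. Korb, and L. Allison. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.

[Roberts and Sheng, 1998] F. S. Roberts and L. Sheng. Phylogeny numbers. *Discrete Applied Mathematics*, 87:213–228, 1998.

[Rose *et al.*, 1976] D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5(2):266–283, 1976.

[Verma and Pearl, 1993] T. S. Verma and J. Pearl. Deciding morality of graphs is NP-complete. In *Uncertainty in Artificial Intelligence*, pages 391–399, 1993.

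[WRS] Weak recursively simplicial graphs. Unsigned, undated manuscript.
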